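\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{booktabs}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rgphom}{\textnormal{\textsc{RGPHom}}}
\newcommand{\QBF}{\textnormal{\textsc{Qbf}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ins}[1]{\mathsf{#1}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\Easy}{\mathrm{Easy}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\Cand}{\mathrm{Cand}}

\newcommand{\problembox}[3]{
\begin{center}
\framebox{\begin{minipage}{0.75\textwidth}
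#1\\
Instance: #2\\
Question: #3
\end{minipage}}
\end{center}}

\title{Complexity of fixed-template navigational homomorphisms:\\ every degree from PSPACE to EXPSPACE occurs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A conjunctive regular path query can be drawn as a digraph with regular expressions on its arcs, known as a regular graph pattern (RGP). A navigational homomorphism from an RGP $P$ to an RGP $Q$ sends each arc of $P$ to a walk of $Q$ whose language is included in the language of that arc. For a fixed template $Q$, the problem $\rgphom(Q)$ asks whether a given $P$ has such a homomorphism to $Q$. It is polynomial or NP-complete when $Q$ is a graph database. For general templates, Beaudou et al.\ showed that it lies in EXPSPACE and can be PSPACE-hard.

We prove that \emph{every} PSPACE-hard problem in EXPSPACE is equivalent, under polynomial-time Turing reductions, to $\rgphom(Q)$ for some $Q$. The template can be chosen with a single vertex, and with loops labeled by finite languages over two letters. Thus, without any complexity assumption, these problems fall into infinitely many polynomial-time degrees. There are fixed templates that are complete for EXPTIME, NEXPTIME, coNEXPTIME and EXPSPACE, and no algorithm distinguishes the PSPACE-complete templates from the EXPSPACE-complete ones. The same results hold for the existence of a nonempty rewriting of a regular path query using a fixed set of views.
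\end{abstract}

\section{Introduction}

Homomorphisms describe both the evaluation and the containment of conjunctive queries~\cite{CM77}. When the target is a fixed finite structure, their complexity is fully understood: as conjectured by Feder and Vardi~\cite{FV98} and proved by Bulatov~\cite{B17} and Zhuk~\cite{Z17}, each target gives a problem that is polynomial or NP-complete. In graph databases, the role of conjunctive queries is played by \emph{conjunctive regular path queries} (CRPQs). Beaudou, Foucaud, Madelaine, Nourine, Padmanabha and Richard~\cite{BFMNPR} defined homomorphisms between CRPQs, which certify containment, and began to investigate their complexity for fixed targets.

One may hope for a classification of these problems in which a few larger classes are added to P and NP. We show that no finite list suffices. In the range from PSPACE to EXPSPACE, fixed-target CRPQ homomorphism problems have exactly the same complexities as arbitrary decision problems.

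\paragraph{Regular graph patterns and navigational homomorphisms.} A \emph{regular graph pattern} (RGP) is a finite digraph, possibly with loops and parallel arcs, in which each arc $e$ carries a regular expression, with language $L(e)$. The language of a directed walk $e_1\cdots e_m$ is $L(e_1)\cdots L(e_m)$, and that of an empty walk is $\{\epsilon\}$.

\begin{definition}[\cite{BFMNPR}]
A \emph{navigational homomorphism}, or \emph{n-homomorphism}, from an RGP $P$ to an RGP $Q$ is a map $f$ from the vertices of $P$ to those of $Q$ with the following property: whenever $e$ is an arc of $P$ from $u$ to $v$, some directed walk of $Q$ from $f(u)$ to $f(v)$ has its language included in $L(e)$.
\end{definition}

Each fixed RGP $Q$, called the \emph{template}, gives a decision problem.

\problembox{$\rgphom(Q)$}{An RGP $P$.}{Is there an n-homomorphism from $P$ to $Q$?}

If each label of $Q$ is a single letter, that is, if $Q$ is a graph database, then Romero, Barcel\'o and Vardi~\cite{RBV17} showed that $\rgphom(Q)$ is equivalent to a finite-template constraint satisfaction problem. It therefore inherits the P/NP-complete dichotomy. Beaudou et al.~\cite{BFMNPR} obtained the same dichotomy when all labels of $P$ and $Q$ are $a$ or $a^+$. They also gave a PSPACE-complete template, and an EXPSPACE algorithm that works even if $Q$ is part of the input. They asked where the true complexity lies between these bounds, and whether the doubly exponential walks used by their algorithm are needed.

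\paragraph{Our results.} We write $A\oplus\QBF$ for the disjoint union of a language $A$ and the PSPACE-complete language of true quantified Boolean formulas. The reductions that we use are recalled in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
For every language $A\subseteq\{0,1\}^*$ in EXPSPACE, there is an RGP $Q_A$ over $\{a,b\}$, with one vertex and with finite label languages, such that:
\begin{itemize}
\item[(a)] $A$ reduces to $\rgphom(Q_A)$ by a polynomial-time many-one reduction;
\item[(b)] $\rgphom(Q_A)$ reduces to $A\oplus\QBF$ by a polynomial-time positive truth-table reduction.
\end{itemize}
In particular, if $A$ is PSPACE-hard, then $A$ and $\rgphom(Q_A)$ are polynomial-time Turing equivalent. The template $Q_A$ is computable from a Turing machine for $A$ and an explicit exponential space bound for it.
\end{theorem}

Together with the upper bound of~\cite{BFMNPR}, this determines which PSPACE-hard polynomial-time degrees contain a problem $\rgphom(Q)$: all those within EXPSPACE. Since $\mathrm{PSPACE}\neq\mathrm{EXPSPACE}$, the following consequences are unconditional.
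\begin{itemize}
\item Every countable partial order embeds into the problems $\rgphom(Q)$, ordered by polynomial-time Turing reducibility.
\item Each of EXPTIME, NEXPTIME, coNEXPTIME and EXPSPACE has a complete problem $\rgphom(Q)$, and some fixed template needs doubly exponential walks. This answers the two questions above, already for fixed templates.
\item No algorithm separates the templates of one PSPACE-hard degree within EXPSPACE from those of another.
\end{itemize}
Two letters are necessary, since over one letter all these problems are in PSPACE. Table~\ref{tab:results} places the theorem among the earlier results.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Templates} & \textbf{Complexity of $\rgphom(Q)$} & \textbf{Reference}\\
\midrule
Graph databases & polynomial or NP-complete & \cite{RBV17,B17,Z17}\\
Labels $a$, $a^+$ (also in the input) & polynomial or NP-complete & \cite{BFMNPR}\\
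Acyclic & in PSPACE, sometimes complete & \cite{BFMNPR}\\
Arbitrary & in EXPSPACE & \cite{BFMNPR}\\
\midrule
One letter & in PSPACE & Proposition~\ref{prop:unary}\\
Two letters, one vertex, finite labels & all degrees from PSPACE to EXPSPACE occur & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Fixed-template navigational homomorphism problems.}
\label{tab:results}
\end{table}

\paragraph{Rewriting with views, and other related work.} The loop labels of a one-vertex template can be read as a set of \emph{views}. An arc labeled $r$ maps to the template exactly when $r$ has a nonempty rewriting using these views, in the sense of Calvanese, De Giacomo, Lenzerini and Vardi~\cite{CDLV02}. These authors proved that the existence of a nonempty rewriting is EXPSPACE-complete when the views are part of the input, and that shortest rewritings can be doubly exponential. Thus, for a template that is part of the input, the answers to the two questions above are already implicit in their work. Theorem~\ref{thm:main} shows that, for fixed finite views, their problem takes every degree from PSPACE to EXPSPACE. The single view $a+b$ gives the \emph{existential length universality} problem, which is NEXPTIME-complete when the input is a nondeterministic automaton~\cite{GLRSS20}.

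Theorems stating that a family of problems meets every degree are known for constraint satisfaction with infinite templates~\cite{BG08} and, under nondeterministic logspace reductions, for regular realizability problems~\cite{V12}. There, the parameter is an infinite object, which can be tailored to each instance of the given language. An RGP is a finite object. It can only contain the \emph{instructions} of a machine for $A$, and its walks combine these instructions freely.

\paragraph{Proof ideas.} This freedom makes part~(b) the difficult half of Theorem~\ref{thm:main}. An input expression need not ask whether the machine accepts a word. It may ask what the machine does in mid-computation, what it does from an unreachable configuration, or whether it accepts one of exponentially many words. Such questions can be much harder than $A$, so the template must hide their answers.

We first show that one-vertex templates can run programs whose registers hold sets of integers. The language of a walk records only the length of the program and its overall effect. For programs that are not too short, an input expression can test this effect only against unions of residue classes with small moduli. We then add instructions that \emph{skip} the computation, at the price of shifting a marker. Small moduli cannot detect a well-chosen shift of a single point, but they can detect it once the point has been spread into an interval. One marker is spread before the computation starts, and another after it ends. Hence skipping can be forbidden for complete computations, whereas every fragment that uses a large space can be skipped unnoticed. Finally, the effect of a complete accepting computation reveals its input and nothing about the run, and each expression leaves only polynomially many inputs to consider.

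Three ingredients are adapted from earlier work. Encoding states as cutting positions in a periodic word comes from Lisovik's undecidability proof for finite substitutions, see~\cite{HH99}. Certifying a computation by a missing output length goes back to Ibarra~\cite{I78}. Counting with the Chinese remainder theorem in regular expressions is due to Stockmeyer and Meyer~\cite{SM73}.

\paragraph{Structure of the paper.} Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:shift} translates programs into templates, and Section~\ref{sec:template} builds $Q_A$. Parts~(a) and~(b) of Theorem~\ref{thm:main} are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:consequences} derives the consequences, and Section~\ref{sec:conclu} lists some questions.

\section{Preliminaries}\label{sec:prelim}

Intervals $[i,j]$ consist of integers, and are empty if $j<i$. For $X\subseteq\Z$, we write $X+z=\{y+z: y\in X\}$. Positions in a word $\rho=\rho_0\rho_1\cdots$ are numbered from $0$.

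\subsection{Reductions}

A \emph{positive truth-table reduction} to a language $B$ computes, in polynomial time, a formula built from $\wedge$, $\vee$, truth constants and atoms ``$y\in B$'', which is true exactly if the input is a positive instance. It is a special Turing reduction. A \emph{degree} is an equivalence class under polynomial-time Turing reductions. Completeness for a class refers to many-one reductions. We freely use that nondeterministic polynomial space equals PSPACE~\cite{S70}.

\subsection{Regular languages and one-vertex templates}

Let $Q$ have one vertex. A regular expression $r$ is \emph{realizable} in $Q$ if some walk of $Q$ has its language included in $L(r)$. Such a walk is a \emph{witness} for $r$. Since there is only one vertex map to $Q$, we have the following.

\begin{observation}\label{obs:onevertex}
An RGP has an n-homomorphism to a one-vertex template $Q$ if and only if all its labels are realizable in $Q$.
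\end{observation}

We need the effective form of Chrobak's theorem on nondeterministic finite automata (NFAs) over one letter. The algorithm is due to Martinez; see To~\cite{To09} for corrected proofs.

\begin{theorem}[\cite{C86,To09}]\label{thm:chrobak}
Given a unary NFA with $n$ states, one can compute in polynomial time a threshold of size $O(n^2)$, and a union $F\subseteq\Z$ of residue classes with moduli at most $n$, such that a length above the threshold is accepted if and only if it belongs to $F$.
\end{theorem}

\subsection{Sweeping automata}

Let $\Theta=\{0,1,\#\}$. A \emph{sweeping automaton} has a finite tape alphabet $\Gamma\supseteq\Theta$, a finite set $S$ of states containing distinct states $v_0$ and $v_f$, and a set of transitions, none of which enters $v_0$. A configuration is a triple $(u,\rho,\rho')\in S\times\Gamma^*\times\Gamma^*$. There are two kinds of transitions:
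\begin{itemize}
\item a \emph{move} $(u,c,c',v)$ leads from $(u,c\rho,\rho')$ to $(v,\rho,c'\rho')$;
\item a \emph{turn} $(u,v)$ leads from $(u,\epsilon,\rho')$ to $(v,\rho',\epsilon)$.
\end{itemize}
An \emph{accepting run} on $\pi\in\Theta^*$ leads from $(v_0,\epsilon,\pi)$ to a configuration with state $v_f$. This is a linear bounded automaton whose head changes direction only at the ends of the tape.

\begin{observation}\label{obs:sweep}
Every language $\Lambda\subseteq\Theta^+$ decidable in linear space is accepted by a sweeping automaton in which each accepting run on a word $\pi$ has at least $2^{|\pi|}$ transitions. The construction is effective.
\end{observation}
\begin{proof}
The automaton first runs a binary counter of length $|\pi|$ on an extra track, until it overflows. It then simulates a linear bounded automaton for $\Lambda$. The simulated head is marked on the tape and the direction of the sweep is kept in the state, so that one step takes at most two sweeps.
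\end{proof}

\section{From shift programs to one-vertex templates}\label{sec:shift}

\subsection{Shift programs}

A \emph{shift system} consists of a finite set $R$ of \emph{registers} and a finite family of \emph{instructions}, each of which is a subset of $R\times\{-1,0,1\}\times R$. Registers hold sets of integers. An instruction $I$ updates all registers simultaneously: the new content of $q$ is the union, over all $(p,z,q)\in I$, of the old content of $p$ shifted by $z$. We write instructions as assignments. For instance, $q\leftarrow p\cup(p'+1)$ stands for the triples $(p,0,q)$ and $(p',1,q)$. A register that is not assigned becomes empty.

A \emph{program} is a sequence $W=I_1\cdots I_m$ of instructions. A \emph{thread} of $W$ from $p_0$ to $p_m$ is a sequence of triples $(p_{i-1},z_i,p_i)\in I_i$, for $1\le i\le m$, and its \emph{value} is $z_1+\dots+z_m$. The \emph{entry} $W[p,q]$ is the set of values of all threads from $p$ to $q$. Equivalently, it is the final content of $q$ if initially $p$ holds $\{0\}$ and all other registers are empty. We write $W'\preceq W$ if $W'[p,q]\subseteq W[p,q]$ for all $p,q$.

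\begin{definition}
A \emph{$k$-test} is a family $F=(F_{p,q})_{p,q\in R}$, where each $F_{p,q}\subseteq\Z$ is a possibly empty union of residue classes with moduli at most $k$. A program $W$ \emph{fits $F$ at $\sigma\in\Z$} if $W[p,q]+\sigma\subseteq F_{p,q}$ for all $p,q$.
\end{definition}

A $k$-test is invariant under translation by $k!$. If $W$ fits $F$ at $\sigma$, then so does every $W'\preceq W$.

\subsection{Code words and junk words}

Fix a shift system, and identify $R$ with $[1,D-1]$. A word
\[
a^{i_0}\,b\,a^{i_1}\,b\cdots b\,a^{i_n}\qquad(n\ge1)
\]
has \emph{weight} $n$. Its \emph{blocks} $a^{i_0},\dots,a^{i_n}$ are numbered from $0$ to $n$. The first and last are \emph{outer}, and the others are \emph{inner}. The word is \emph{admissible} if its outer blocks have length at most $D$ and its inner blocks have length at most $2D$. Products of admissible words are admissible.

A block is \emph{bad} if it is outer and empty, or inner and of length other than $D$. A \emph{junk word} is an admissible word with a bad block. Let $J$ be the regular language of all junk words, and let $J_0$ be the finite set of those of weight at most $7$. For $p,q\in R$ and $n\ge1$, define the \emph{code word}
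\[
\code{p,n,q}=a^{D-p}\,b\,(a^Db)^{n-1}\,a^q.
\]
It is admissible, it is not junk, and it determines $p$, $n$ and $q$.

\begin{observation}\label{obs:products}
The product $\code{p,n,q}\code{p',n',q'}$ equals $\code{p,n+n',q'}$ if $q=p'$, and is junk otherwise. The product of a junk word with a code word or with a junk word, in either order, is junk.
\end{observation}
\begin{proof}
In the first product, the block at the junction has length $q+D-p'$. Now let $y$ be junk, and let $y'$ be a code word or junk. If $y$ has a bad block other than its last one, that block stays bad in $yy'$. Otherwise $y$ ends with $b$, and the junction is bad unless the first block of $y'$ has length $D$. In that case $y'$ is not a code word, so it has a bad block other than its first one, which stays bad. The product $y'y$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:cut}
For $m\ge1$, every junk word with weight in $[3m-2,5m+2]$ belongs to $J_0^m$.
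\end{lemma}
\begin{proof}
Let $y$ be junk of weight $n$, and let $2\le i\le n-2$. We claim that $y$ is a product of two junk words, the first of which has weight $i-1$, $i$ or $i+1$. The blocks with these three numbers are inner. If they are all bad, cut block $i$ into two parts of length at most $D$; both factors keep a bad inner block. Otherwise, one of the three blocks has length $D$, and $y$ has a bad block on one side of it. Cut $y$ so that the whole block of length $D$ goes to that side. The factor on that side keeps its bad block, and the other factor has an empty outer block. This proves the claim.

The lemma holds for $m=1$ by definition. For $m\ge2$ and $n\in[3m-2,5m+2]$, there is $i\in[2,6]$ with $n-i\in[3m-4,5m-4]$. The claim gives a first factor in $J_0$ and a second factor with weight in $[3m-5,5m-3]$. The latter lies in $J_0^{m-1}$ by induction.
\end{proof}

The \emph{template of the shift system} has one vertex and, for each instruction $I$, a loop labeled by the finite language
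\[
K(I)=J_0\cup\{\code{p,4+z,q} : (p,z,q)\in I\}.
\]
Its walks are the programs, and we write $K(W)$ for the language of $W$. The next result shows that this language records the length and the entries of $W$, and nothing else.

\begin{proposition}\label{prop:encoding}
For every program $W$ of length $m\ge1$,
\[
K(W)=J_0^m\cup\{\code{p,4m+z,q} : p,q\in R,\ z\in W[p,q]\}.
\]
\end{proposition}
\begin{proof}
By Observation~\ref{obs:products}, the code words along a thread from $p$ to $q$ of value $z$ multiply to $\code{p,4m+z,q}$. This gives the inclusion from right to left.

Conversely, consider a product $y_1\cdots y_m$ of words from the successive labels that does not arise from a thread. We show that it lies in $J_0^m$. By Lemma~\ref{lem:cut}, two adjacent factors whose product is junk with weight in $[4,12]$ can be replaced by two factors from $J_0$. The code words in the labels have weight in $[3,5]$. If all factors are code words, then two adjacent ones do not match, and we replace them. So we may assume that some factor lies in $J_0$. As long as a code word remains among the factors, some code word is adjacent to a factor from $J_0$. Their product is junk with weight in $[4,12]$, and we replace them too.
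\end{proof}

\subsection{What an input expression can test}

Given a regular expression $r$, call an integer $m\ge1$ \emph{free} if $J_0^m\subseteq L(r)$. For $m$ in binary, freeness is decidable in polynomial space. Indeed, a counterexample can be guessed factor by factor, while storing a counter and the current set of states of an NFA for $r$.

\begin{lemma}\label{lem:test}
From $r$, one can compute in polynomial time an integer $k\ge2$, written in unary, and a $k$-test $F$ such that:
\begin{itemize}
\item[(a)] a program of length $m\ge k$ is a witness for $r$ if and only if $m$ is free and the program fits $F$ at $4m$;
\item[(b)] either all integers $m\ge2^k$ are free, or none of them is.
\end{itemize}
\end{lemma}
\begin{proof}
Take an NFA for $r$. For each pair $p,q$, the set $\{n\ge1:\code{p,n,q}\in L(r)\}$ is accepted by a unary NFA with one more state: its first step simulates $a^{D-p}b$, each later step simulates $a^Db$, and a state is final if $a^q$ is accepted from it. Let $F_{p,q}$ be given by Theorem~\ref{thm:chrobak}. Choose $k\ge2$ larger than all the thresholds and moduli, and such that $J\setminus L(r)$ has a deterministic automaton with at most $2^k$ states. Since $J$ is fixed, the subset construction shows that a polynomial $k$ suffices. The code words in Proposition~\ref{prop:encoding} have weight at least $3m$, so (a) follows.

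For (b), note that $J_0^m$ consists of junk words of weight at least $m$. If $J\setminus L(r)$ has no word of weight at least $2^k$, then all $m\ge2^k$ are free. Otherwise, take such a word of least weight $n$. By the pigeonhole principle, it has a factor of weight $d\in[1,2^k]$ that labels a cycle of the deterministic automaton. Deleting this factor shows that $n<2^{k+1}$. Repeating it gives words of $J\setminus L(r)$ of all the weights $n,n+d,n+2d,\dots$ For each $m\ge2^k$, one of these weights lies in $[3m-2,5m+2]$. By Lemma~\ref{lem:cut}, $m$ is not free.
\end{proof}

\section{The template $Q_A$}\label{sec:template}

Let $A$ be decidable in space $O(2^{(|x|+1)^\gamma})$ on input $x$, where $\gamma\ge1$ is an integer. For $x\in\{0,1\}^*$, put
\[
\mu(x)=2^{(|x|+1)^\gamma},\qquad \pi(x)=(x\#)^{\mu(x)},\qquad B(x)=|\pi(x)|.
\]
The language $\{\pi(x):x\in A\}$ is decidable in linear space. Let $M$ be a sweeping automaton for it, given by Observation~\ref{obs:sweep}. We now describe a shift system, and $Q_A$ is its template. All steps of the construction are effective.

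\subsection{Registers and instructions}

All instructions but two are arcs of a \emph{control graph} $G$, shown in Figure~\ref{fig:control}. Its vertices are the states of $M$ and two new vertices $s$ and $t$. This graph is only a tool for the construction: $Q_A$ has one vertex, and allows instructions in any order.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[>=latex,vx/.style={draw,circle,minimum size=7mm,inner sep=0pt}]
\draw[dashed,rounded corners] (1.9,-1.05) rectangle (8.1,1.55);
\node[vx] (s) at (0,0) {$s$};
\node[vx] (i) at (2.8,0) {$v_0$};
\node[vx] (f) at (7.2,0) {$v_f$};
\node[vx] (t) at (10,0) {$t$};
\draw[->] (s) to[loop above] node {$\ins{spread}_1$} (s);
\draw[->] (t) to[loop above] node {$\ins{spread}_2$} (t);
\draw[->] (i) to[loop above] node {$\ins{guess}$} (i);
\draw[->] (s) -- node[above,pos=0.38] {$\ins{begin}$} (i);
\draw[->,dotted,thick] (i) -- node[above] {$\ins{move}$, $\ins{turn}$} (f);
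\draw[->] (f) -- node[above,pos=0.62] {$\ins{end}$} (t);
\node at (5,-0.7) {\small $\ins{skip}_1$, $\ins{skip}_2$ between all states};
\draw[->] (s) .. controls (1,-2.2) and (9,-2.2) .. node[below] {$\ins{fail}$, $\ins{clash}$} (t);
\end{tikzpicture}
\caption{The control graph $G$. The dashed box contains the states of $M$.}
\label{fig:control}
\end{figure}

Let $\bot\notin\Gamma$ be an end marker. There are three kinds of registers.
\begin{itemize}
\item The \emph{control registers} are $U$, $\Omega$, and $C_v$ for each vertex $v$ of $G$.
\item The \emph{tag registers} are $E$, $Y_1$, $Y_2$, $T_1$ and $T_2$.
\item The \emph{work registers} are $H^+$ and $H^-$, the registers $X_d$ and $X'_d$ for $d\in\Gamma\cup\{\bot\}$, and $O_\theta$ for $\theta\in\Theta$.
\end{itemize}
Informally, $U$ is the constant $\{0\}$, and $\Omega$ detects programs that do not follow $G$. The registers $X_d$ and $X'_d$ hold the tape positions whose letter is \emph{not} $d$, and the $O_\theta$ store the input of $M$. An illegal transition puts $0$ into $E$, while $H^+$ and $H^-$ fill $E$ with nonzero values that mask the run. Finally, $Y_1$ and $Y_2$ are the two markers, and $T_j$ counts how far $Y_j$ has been spread.

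The arcs of $G$ are listed in Table~\ref{tab:instructions}, with the following conventions.
\begin{enumerate}
\item Every arc, say from $u$ to $v$, also has the assignments
\[
U\leftarrow U,\qquad C_v\leftarrow U,\qquad \Omega\leftarrow\Omega\cup\bigcup_{u'\neq u}C_{u'}.
\]
\item Every arc other than a $\ins{clash}$ has the assignment $p\leftarrow p$ for each tag register $p$ that is not assigned in its row.
\item An arc marked ``tick'' is \emph{ticking}. It has the assignments $H^+\leftarrow(H^+\cup U)+1$ and $H^-\leftarrow(H^-\cup U)-1$, and both right-hand sides are also added, by union, to the right-hand side for $E$.
\item The term $U_{d\neq c}$ means $U$ if $d\neq c$, and is empty otherwise. The term $U_{\theta=c}$ is read in the same way. Assignments indexed by $d$ or $\theta$ are made for all $d\in\Gamma\cup\{\bot\}$ and all $\theta\in\Theta$.
\end{enumerate}

\begin{table}[htbp]
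\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Instruction} & \textbf{Arc} & \textbf{Assignments}\\
\midrule
$\ins{spread}_1$ & $s\to s$ & $Y_1\leftarrow Y_1\cup(Y_1+1)$, \ $T_1\leftarrow T_1+1$\\
$\ins{begin}$ & $s\to v_0$ & $X_d\leftarrow U_{d\neq\bot}$, \ $X'_d\leftarrow U_{d\neq\bot}$\\
$\ins{guess}(c)$ & $v_0\to v_0$ & $X_d\leftarrow X_d$, \ $X'_d\leftarrow(X'_d+1)\cup U_{d\neq c}$, \ $O_\theta\leftarrow(O_\theta+1)\cup U_{\theta=c}$, \ tick\\
$\ins{move}(u,c,c',v)$ & $u\to v$ & $X_d\leftarrow X_d-1$, \ $X'_d\leftarrow(X'_d+1)\cup U_{d\neq c'}$, \ $O_\theta\leftarrow O_\theta$, \ $E\leftarrow E\cup X_c$, \ tick\\
$\ins{turn}(u,v)$ & $u\to v$ & $X_d\leftarrow X'_d$, \ $X'_d\leftarrow U_{d\neq\bot}$, \ $O_\theta\leftarrow O_\theta$, \ $E\leftarrow E\cup X_\bot$\\
$\ins{end}$ & $v_f\to t$ & $O_\theta\leftarrow O_\theta$\\
$\ins{spread}_2$ & $t\to t$ & $Y_2\leftarrow Y_2\cup(Y_2+1)$, \ $T_2\leftarrow T_2+1$, \ $O_\theta\leftarrow O_\theta+1$\\
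\midrule
$\ins{skip}_j(u,v)$ & $u\to v$ & $Y_j\leftarrow Y_j+1$, \ $E\leftarrow(E\cup U)+1$\\
$\ins{fail}$ & $s\to t$ & $E\leftarrow E\cup U$\\
$\ins{clash}(c,c')$ & $s\to t$ & $O_c\leftarrow U$, \ $O_{c'}\leftarrow U$\\
\bottomrule
\end{tabular}
\caption{The arcs of $G$. There is a $\ins{guess}$ for each $c\in\Theta$, a $\ins{move}$ or $\ins{turn}$ for each transition of $M$, a $\ins{skip}$ for each $j\in\{1,2\}$ and all $u,v\in S$ (possibly equal), and a $\ins{clash}$ for all distinct $c,c'\in\Theta$.}
\label{tab:instructions}
\end{table}

The two remaining instructions are $\ins{idle}$, which has $p\leftarrow p$ for every register $p$, and $\ins{abort}$, which has only $U\leftarrow U$ and $\Omega\leftarrow\Omega\cup U$. Inserting or deleting $\ins{idle}$ changes no entry. A \emph{$G$-walk} is a nonempty program whose instructions form a directed walk in $G$.

\subsection{Entries of programs}

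An entry $W[p,q]$ is a \emph{control entry} if $q$ is a control register. Note that only control registers feed control registers, and that $U$ is the only control register that feeds a tag or work register.

\begin{lemma}\label{lem:control}
Let $W$ be a nonempty program without $\ins{idle}$. If $W$ is not a $G$-walk, then $\ins{abort}\preceq W$, and in particular $W[U,\Omega]\neq\emptyset$. If $W$ is a $G$-walk from $u$ to $v$, then its nonempty control entries are
\[
W[U,U]=W[\Omega,\Omega]=W[U,C_v]=W[C_{u'},\Omega]=\{0\}\qquad(u'\neq u).
\]
\end{lemma}
\begin{proof}
Every instruction contains $(U,0,U)$ and $(\Omega,0,\Omega)$. A thread can pass from $U$ to $\Omega$ in exactly two ways: at an $\ins{abort}$, or through some $C_w$, when an arc entering $w$ is followed by an arc that does not leave $w$. Hence such a thread exists if and only if $W$ is not a $G$-walk. In a $G$-walk, a thread can therefore visit a register $C_w$ only at its start or at its end. This gives the stated entries.
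\end{proof}

\begin{lemma}\label{lem:tags}
Let $W$ be a $G$-walk without $\ins{clash}$, with $e_j$ instructions $\ins{spread}_j$ and $g_j$ instructions $\ins{skip}_j$, and let $g=g_1+g_2$. The nonempty entries starting at a tag register are
\begin{equation}\label{eq:tags}
W[T_j,T_j]=\{e_j\},\qquad W[Y_j,Y_j]=[0,e_j]+g_j,\qquad W[E,E]=\{g\}.
\end{equation}
Moreover, $[1,g]\subseteq W[U,E]$. If $g=0$ and $W$ has $w$ consecutive ticking instructions, then $[-w,w]\setminus\{0\}\subseteq W[U,E]$.
\end{lemma}
\begin{proof}
A tag register feeds only itself, so \eqref{eq:tags} can be read from Table~\ref{tab:instructions}. The thread that passes from $U$ to $E$ at the $i$th $\ins{skip}$ from the end has value $i$. If $g=0$, then $i$ consecutive ticks carry a thread from $U$ to $E$ with value $i$, through $H^+$ if $i>1$. Symmetrically, they carry one with value $-i$.
\end{proof}

A $G$-walk is \emph{complete} if it goes from $s$ to $t$ and has no $\ins{skip}$, $\ins{fail}$ or $\ins{clash}$. Since no transition of $M$ enters $v_0$, it has the form
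\[
\ins{spread}_1^{e_1}\ \ \ins{begin}\ \ \ins{guess}(\pi_{B-1})\cdots\ins{guess}(\pi_0)\ \ \tau\ \ \ins{end}\ \ \ins{spread}_2^{e_2},
\]
where $\pi\in\Theta^B$ for some $B\ge0$, and $\tau$ is a sequence of transitions of $M$. If $\tau$ is an accepting run on $\pi$, then $\pi=\pi(x)$ for some $x\in A$, and we call the walk \emph{honest for $x$}. Such a walk has length at least $2^{B(x)}$ and at most $B(x)$ consecutive ticks. It exists for every $x\in A$ and all $e_1,e_2\ge0$.

\begin{lemma}\label{lem:honest}
A complete walk $W$ is honest if and only if $0\notin W[U,E]$. If $W$ is honest for $x$, its nonempty entries are the control entries of a $G$-walk from $s$ to $t$, the entries \eqref{eq:tags} with $g_1=g_2=0$, and
\[
W[U,E]=[-B(x),B(x)]\setminus\{0\},\qquad W[U,O_\theta]=\{i:\pi(x)_i=\theta\}+e_2
\]
for the letters $\theta$ of $\pi(x)$. In particular, all entries depend only on $x$, $e_1$ and $e_2$.
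\end{lemma}
\begin{proof}
Run $W$ with $U=\{0\}$ and all other registers empty. Associate the configuration $(v_0,\epsilon,\epsilon)$ with the moment after $\ins{begin}$, and let $\ins{guess}(c)$ prepend $c$ to its last component. After the guesses, the configuration is $(v_0,\epsilon,\pi)$, and $O_\theta=\{i:\pi_i=\theta\}$. From then on, only $\ins{spread}_2$ changes $O_\theta$.

We claim that, as long as all transitions have been applicable, the current configuration $(u,\rho,\rho')$ satisfies
\[
X_d\cap\N=\{i\in[0,|\rho|]:(\rho\bot)_i\neq d\},\qquad X'_d=\{i\in[0,|\rho'|]:(\rho'\bot)_i\neq d\}
\]
for all $d$. This holds after $\ins{begin}$. Prepending a letter to $\rho'$ shifts its positions by $1$ and creates a new position $0$. Removing the first letter of $\rho$ shifts its positions by $-1$. A turn replaces $(\rho,\rho')$ by $(\rho',\epsilon)$. These are exactly the assignments of Table~\ref{tab:instructions}, which proves the claim.

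The states match because $W$ is a $G$-walk. By the claim, the next move $(u,c,c',v)$ is thus applicable if and only if $0\notin X_c$, and the next turn is applicable if and only if $0\notin X_\bot$. These are the sets that the instructions add to $E$. Ticks add only nonzero values, and $E$ is never shifted or emptied. Hence $0\notin W[U,E]$ if and only if $\tau$ is a run, which is then accepting.

Suppose that it is. The guesses come in one stretch of length $B$, and each sweep has at most $B$ moves. So $X_d\subseteq[0,B]$ after each turn, and $X_d,H^+,H^-\subseteq[-B,B]$ at all times. With Lemma~\ref{lem:tags}, this gives $W[U,E]=[-B,B]\setminus\{0\}$.

There are no further entries. The first instruction reads no work register, the last one assigns no work register other than the $O_\theta$, and $Y_j$ and $T_j$ are fed only by themselves.
\end{proof}

\section{Reducing $A$ to $\rgphom(Q_A)$}\label{sec:lower}

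By Observation~\ref{obs:onevertex}, the next proposition proves Theorem~\ref{thm:main}(a): we map $x$ to a single arc labeled $r_x$.

\begin{proposition}\label{prop:lower}
From $x\in\{0,1\}^*$, one can compute in polynomial time a regular expression $r_x$, with $L(r_x)$ infinite, that is realizable in $Q_A$ if and only if $x\in A$. Every witness for $r_x$ has length at least $2^{B(x)}$.
\end{proposition}
\begin{proof}
Let $n=|x|+1$ and $\ell=\lceil\log_2B(x)\rceil+1$. Let $\lambda_0,\dots,\lambda_{\ell-1}$ be the first $\ell$ primes. All these numbers are polynomial in $n$. Put
\[
N=2\ell\,\lambda_0\cdots\lambda_{\ell-1},\qquad \Phi=\bigcup_{i=0}^{\ell-1}\,(i+2\ell\lambda_i\Z).
\]
Then $N>B(x)$, and $N$ is the least common multiple of the numbers $2\ell\lambda_i$. We claim that
\begin{equation}\label{eq:crt}
[0,\ell-1]+y\subseteq\Phi\quad\text{if and only if}\quad y\in N\Z.
\end{equation}
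The direction from right to left is immediate. For the other one, write $y=\ell h+j$ with $0\le j<\ell$. An element of $\Phi$ that is congruent to $i\in[0,\ell-1]$ modulo $\ell$ must lie in $i+2\ell\lambda_i\Z$. For each $i\ge j$, the element $\ell h+i$ thus shows that $2\lambda_i$ divides $h$. In particular, $h$ is even. If $j>0$, the element $\ell(h+1)$ would show that $h+1$ is even as well. So $j=0$, and $N$ divides $y$.

Define a test $F$ by
\begin{align*}
F_{U,U}&=\ell\Z, & F_{T_j,T_j}&=\ell\Z-1,\\
F_{Y_j,Y_j}&=\Phi, & F_{U,E}&=\Z\setminus N\Z=\textstyle\bigcup_i\,(\Z\setminus2\ell\lambda_i\Z),\\
F_{U,O_\theta}&=\{y:(x\#)_{(y-\ell+1)\bmod n}=\theta\}, & F_{E,E}&=F_{\Omega,\Omega}=F_{U,C_t}=F_{C_u,\Omega}=\Z\quad(u\neq s),
\end{align*}
with all other sets empty. Each set is given by polynomially many residue classes with polynomial moduli. Let $r_x$ be the union of a fixed expression for $J$ and of the expressions
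\[
a^{D-p}\,b\,(a^Db)^{i-1}\big((a^Db)^d\big)^*a^q,
\]
one for each class $i+d\Z$ used to describe $F_{p,q}$, with $1\le i\le d$ and with the powers written out. The empty program is not a witness for $r_x$. By Proposition~\ref{prop:encoding}, a program of length $m\ge1$ is a witness if and only if it fits $F$ at $4m$.

\medskip
Suppose that $x\in A$. Take a walk that is honest for $x$, with $e_1=e_2=\ell-1$, and append $\ins{idle}$ until its length $m$ is a multiple of $nN$. By Lemma~\ref{lem:honest}, by \eqref{eq:crt} and since $B(x)<N$, it fits $F$ at $4m$.

\medskip
Conversely, take a witness and delete its $\ins{idle}$ instructions. The resulting program $W$ fits $F$ at some $\sigma$. It is nonempty, since $F_{C_s,C_s}=\emptyset$. The sets $F_{U,\Omega}$, $F_{C_s,\Omega}$ and $F_{U,C_v}$ for $v\neq t$ are empty too, so $W$ is a $G$-walk from $s$ to $t$ by Lemma~\ref{lem:control}. It has no $\ins{clash}(c,c')$: otherwise $W[U,O_c]$ and $W[U,O_{c'}]$ would intersect, whereas $F_{U,O_c}$ and $F_{U,O_{c'}}$ are disjoint.

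We can therefore apply Lemma~\ref{lem:tags}. From $\sigma\in\ell\Z$ and $\sigma+e_j\in\ell\Z-1$, we get $e_j\ge\ell-1$. The entry $W[Y_j,Y_j]$ and \eqref{eq:crt} then give $\sigma+g_j\in N\Z$, so $g_j\notin W[U,E]$. Since $[1,g_1+g_2]\subseteq W[U,E]$, this forces $g_1=g_2=0$ and $0\notin W[U,E]$. In particular, $W$ has no $\ins{fail}$. So $W$ is complete and, by Lemma~\ref{lem:honest}, honest for some $x'\in A$.

Finally, the entries $W[U,O_\theta]$ show that $\pi(x')$ is a factor of $x\#x\#x\#\cdots$. As $\pi(x')$ contains $\#x'\#$, we have $x'=x$. Hence $x\in A$, and $W$ has length at least $2^{B(x)}$.
\end{proof}

\section{Reducing $\rgphom(Q_A)$ to $A\oplus\QBF$}\label{sec:upper}

In this section, $r$ is an arbitrary regular expression, and $k$ and $F$ are given by Lemma~\ref{lem:test}.

\subsection{Narrow programs}

A program is \emph{narrow} if each entry of each of its prefixes is a union of at most $2k^2+1$ intervals. Appending $\ins{idle}$ preserves narrowness.

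\begin{lemma}\label{lem:easy}
There is a predicate $\Easy(r)$, decidable in polynomial space, with the following properties. If $r$ has a witness that is narrow or has length less than $k$, then $\Easy(r)$ holds. If $\Easy(r)$ holds, then $r$ is realizable.
\end{lemma}
\begin{proof}
First try all programs of length less than $k$. Each needs one inclusion test between regular expressions of polynomial size. Then guess a program, one instruction at a time. For the current prefix, of length $m$, store only $m\bmod k!$, the number $\min(m,2^k)$, and the images of the entries in $\Z/k!\Z$. Store each image as the list of its maximal cyclic intervals, and reject if a list has more than $2k^2+1$ members. This never happens for a narrow program. The data take polynomial space, and can be updated because each new entry is a union of boundedly many shifted old entries.

Accept when $m\ge k$, the number $\min(m,2^k)$ is free, and the prefix fits $F$ at $4m$. The last condition is checked by running through the residues modulo $k!$. By Lemma~\ref{lem:test}, these conditions say exactly that the prefix is a witness of length at least $k$. Let $\Easy(r)$ mean that this nondeterministic procedure finds a witness.
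\end{proof}

\subsection{Hiding the computation}

The next lemma is the core of the proof. Whatever the test, the only programs that cannot be replaced by narrow ones are honest walks.

\begin{lemma}\label{lem:hide}
Let $W$ be a program without $\ins{idle}$ that fits the $k$-test $F$ at $\sigma$. Then at least one of the following holds:
\begin{itemize}
\item[(a)] some narrow program, no longer than $W$, fits $F$ at $\sigma$;
\item[(b)] $W$ is honest for some $x\in A$ with $B(x)>k^2$.
\end{itemize}
\end{lemma}
\begin{proof}
The empty program is narrow. If $W$ is nonempty and is not a $G$-walk, then $\ins{abort}$ satisfies (a) by Lemma~\ref{lem:control}. So let $W$ be a $G$-walk, with $e_j$ instructions $\ins{spread}_j$.

\medskip
\noindent\emph{Case 1: $W$ has no $\ins{skip}$, and at most $k^2$ consecutive ticks.} We show that $W$ is narrow. Its nonempty prefixes satisfy the same assumptions, so it suffices to consider the entries of $W$ itself. If $W$ has a $\ins{clash}$, then all its other instructions are $\ins{spread}$s, and every entry has at most one element. Otherwise, we distinguish the entries by their last register.
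\begin{itemize}
\item Entries ending at a control register, at $Y_j$ or at $T_j$ are intervals, by Lemmas~\ref{lem:control} and~\ref{lem:tags}.
\item A thread ending at $O_\theta$ gains $e_2$ from the instructions $\ins{spread}_2$. Its only other shifts come from guesses. These are consecutive, since there is no $\ins{skip}$. So its value lies in $[0,k^2]+e_2$.
\item A thread ending at $E$, $H^\pm$, $X_d$ or $X'_d$ is not shifted while it stays in $U$ or in $E$. If it uses the triples of a tick, then all its shifts occur in one stretch of consecutive ticks. Otherwise, it gains at most $k^2$ in a register $X'_d$, which it must leave at the next turn, and it loses at most $k^2$ in $X_d$, which it must also leave at the next turn. In both situations, its value lies in $[-k^2,k^2]$.
\end{itemize}
Thus each entry is an interval or has at most $2k^2+1$ elements.

\medskip
In the remaining cases, $W$ uses an arc between states of $M$. Hence it has no $\ins{fail}$ or $\ins{clash}$, and $W=W_1W_0W_2$, where $W_0$ is a nonempty walk within $S$, the prefix $W_1$ is empty or equal to $\ins{spread}_1^{e_1}\,\ins{begin}$, and the suffix $W_2$ is empty or equal to $\ins{end}\;\ins{spread}_2^{e_2}$.

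For $g_1,g_2\ge0$ with $g=g_1+g_2\ge1$, let $W(g_1,g_2)$ be obtained by replacing $W_0$ with a walk that has the same ends and consists of $g_1$ arcs $\ins{skip}_1$ and $g_2$ arcs $\ins{skip}_2$. A $\ins{skip}$ empties all work registers. The suffix $W_2$ feeds no work register from $U$, and neither $W_1$ nor $W_2$ feeds $E$ from another register. So the nonempty entries of $W(g_1,g_2)$ are the control entries of $W$, the entries \eqref{eq:tags}, and the entry $[1,g]$ from $U$ to $E$. The same description applies to each prefix that contains a $\ins{skip}$, and the other prefixes are covered by Case~1. Hence $W(g_1,g_2)$ is narrow.

\medskip
\noindent\emph{Case 2: $W$ has a $\ins{skip}$.} Let $g_j$ be the number of its arcs $\ins{skip}_j$. By Lemma~\ref{lem:tags}, $W(g_1,g_2)\preceq W$. This program is no longer than $W$, so (a) holds.

\medskip
\noindent\emph{Case 3: $W$ has no $\ins{skip}$, has more than $k^2$ consecutive ticks, and does not go from $s$ to $t$.} Suppose first that $W$ does not start at $s$. Then $e_1=0$, so $W[Y_1,Y_1]=W[E,E]=\{0\}$. Thus $\sigma$ belongs to $F_{Y_1,Y_1}$ and to $F_{E,E}$. Since $F$ is a $k$-test, there are $d,d'\in[1,k]$ with
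\[
\sigma+d\Z\subseteq F_{Y_1,Y_1}\qquad\text{and}\qquad\sigma+d'\Z\subseteq F_{E,E}.
\]
Let $g=dd'\le k^2$, and consider $W(g,0)$. Its entries from $Y_1$ to $Y_1$ and from $E$ to $E$ equal $\{g\}$, and $\sigma+g$ lies in both displayed classes. Its entry from $U$ to $E$ is $[1,g]$, which is included in $W[U,E]$ by Lemma~\ref{lem:tags}. Its other nonempty entries equal those of $W$. So $W(g,0)$ fits $F$ at $\sigma$. It is shorter than $W$, because $W_0$ has more than $k^2$ instructions. If instead $W$ does not end at $t$, then $e_2=0$, and the same argument applies to $Y_2$ and $W(0,g)$.

\medskip
\noindent\emph{Case 4: $W$ has no $\ins{skip}$, has more than $k^2$ consecutive ticks, and goes from $s$ to $t$.} Then $W$ is complete. If $0\in W[U,E]$, then
\[
\ins{spread}_1^{e_1}\ \ins{fail}\ \ins{spread}_2^{e_2}\ \preceq\ W.
\]
The program on the left is shorter than $W$ and is narrow by Case~1, so (a) holds. Otherwise, $W$ is honest for some $x\in A$ by Lemma~\ref{lem:honest}. It then has at most $B(x)$ consecutive ticks, so $B(x)>k^2$.
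\end{proof}

\subsection{Recovering the input}

Exponentially many words $x$ could still be relevant to $r$, each at its own offset $\sigma$. The periodicity of $\pi(x)$ and the $\ins{clash}$ instructions rule this out. Write $F_\theta$ for $F_{U,O_\theta}$.

\begin{lemma}\label{lem:cand}
One can compute in polynomial time a set $\Cand(r)\subseteq\{0,1\}^*$ with the following property. If $F_0$, $F_1$ and $F_\#$ are pairwise disjoint, and a walk that is honest for $x$, with $B(x)>k^2$, fits $F$ at some $\sigma$, then $x\in\Cand(r)$.
\end{lemma}
\begin{proof}
For each $n\in[1,k]$, test whether every class $i+n\Z$ meets exactly one of the three sets, say $F_{\theta_i}$. If so, and if $\theta_0\cdots\theta_{n-1}$ is a cyclic shift of a word $x\#$ with $x\in\{0,1\}^*$, put $x$ into $\Cand(r)$. This takes polynomial time.

Now assume the hypotheses, and let $n=|x|+1$ and $y_0=\sigma+e_2$. By Lemma~\ref{lem:honest}, each $y$ in the window $[0,B(x)-1]+y_0$ belongs to $F_\theta$ for $\theta=(x\#)_{(y-y_0)\bmod n}$. We claim that, for all integers $y$,
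\begin{equation}\label{eq:rigid}
y\in F_\theta\quad\text{implies}\quad\theta=(x\#)_{(y-y_0)\bmod n}.
\end{equation}
Indeed, $y+d\Z\subseteq F_\theta$ for some $d\in[1,k]$. Since $n\le\mu(x)$ and $n\mu(x)=B(x)>k^2$, we have $\mu(x)>k$, and so $dn\le B(x)$. The window therefore contains some $y'\equiv y\pmod{dn}$. This $y'$ lies in $F_\theta$, and \eqref{eq:rigid} follows from disjointness.

The set $F_\#$ is nonempty, so it contains two integers whose difference $d$ lies in $[1,k]$. By \eqref{eq:rigid}, $n$ divides $d$, so $n\le k$. Every class modulo $n$ meets the window, and hence meets one of the three sets. By \eqref{eq:rigid}, it meets only that one, and the resulting letters spell a cyclic shift of $x\#$.
\end{proof}

For any $x\in\{0,1\}^*$, whether or not it lies in $A$, and any $e_1,e_2\ge0$, the formulas of Lemma~\ref{lem:honest} define a family of sets indexed by pairs of registers. Let $\Fit(r,x)$ state that $2^k$ is free and that, for some $e_1,e_2,m\ge0$, each of these sets, shifted by $4m$, is included in the corresponding set of $F$.

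Reducing $e_1$, $e_2$ and $m$ modulo $k!$ preserves these inclusions. All the numbers involved then have a number of bits polynomial in $k+|x|$, and the letter $\pi(x)_i$ is easily computed from $i$. Hence $\Fit$ is decidable in polynomial space.

\begin{proposition}\label{prop:upper}
An expression $r$ is realizable in $Q_A$ if and only if
\begin{equation}\label{eq:formula}
\Easy(r)\ \vee\bigvee_{x\in\Cand(r)}\big(\Fit(r,x)\ \wedge\ x\in A\big).
\end{equation}
\end{proposition}
\begin{proof}
If $\Easy(r)$ holds, then $r$ is realizable. Suppose that $x\in A$ and that $\Fit(r,x)$ holds, with values $e_1,e_2,m$. Take a walk that is honest for $x$ with these $e_1,e_2$. Append $\ins{idle}$ until its length is at least $2^k$ and congruent to $m$ modulo $k!$. By Lemma~\ref{lem:test}, the result is a witness.

Conversely, suppose that $r$ has a witness of length $m$ and that $\Easy(r)$ fails. By Lemma~\ref{lem:easy}, we have $m\ge k$, and $r$ has no narrow witness. By Lemma~\ref{lem:test}, $m$ is free, and the program $W$ obtained by deleting all $\ins{idle}$ instructions fits $F$ at $4m$. Outcome (a) of Lemma~\ref{lem:hide} is impossible, since padding that program to length $m$ would give a narrow witness. So $W$ is honest for some $x\in A$ with $B(x)>k^2$. It follows that $m\ge2^{B(x)}\ge2^k$, so all integers from $2^k$ on are free. Thus $\Fit(r,x)$ holds.

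It remains to show that $x\in\Cand(r)$. Suppose that $y\in F_c\cap F_{c'}$ with $c\neq c'$. Choose $i\in[0,k!-1]$ with $4m+i\equiv y\pmod{k!}$, and consider the narrow program $\ins{clash}(c,c')\,\ins{spread}_2^{\,i}$. It has the same control entries as $W$. Its only other nonempty entries go from $U$ to $O_c$ and to $O_{c'}$, and equal $\{i\}$. So it fits $F$ at $4m$, and padding it to length $m+k!$ gives a narrow witness, a contradiction. Hence $F_0$, $F_1$ and $F_\#$ are pairwise disjoint, and Lemma~\ref{lem:cand} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The template was constructed effectively in Section~\ref{sec:template}, and (a) follows from Proposition~\ref{prop:lower}. For (b), given $P$, take the conjunction of the formulas \eqref{eq:formula} over all labels $r$ of $P$. Replace each occurrence of the PSPACE predicates $\Easy$ and $\Fit$ by an equivalent query to $\QBF$. By Observation~\ref{obs:onevertex}, Lemma~\ref{lem:cand} and Proposition~\ref{prop:upper}, this is a polynomial-time positive truth-table reduction.
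\end{proof}

The reduction in (a) produces a single arc. Theorem~\ref{thm:main} therefore also holds for realizability in $Q_A$, that is, for the existence of a nonempty rewriting using the fixed views $K(I)$. The reduction in (b) only uses an NFA for each label, so the theorem remains true if input labels are given as NFAs.

\section{Consequences}\label{sec:consequences}

\subsection{Degrees and complete problems}

\begin{corollary}\label{cor:degrees}
A PSPACE-hard degree contains a problem $\rgphom(Q)$ if and only if it lies within EXPSPACE. Every countable partial order embeds into the degrees of these problems.
\end{corollary}
\begin{proof}
The first statement combines Theorem~\ref{thm:main} with the EXPSPACE algorithm of~\cite{BFMNPR}. The degrees in question form the interval between $\QBF$ and an EXPSPACE-complete language. Its ends are distinct by the space hierarchy theorem. Ambos-Spies~\cite{AS85}, extending work of Ladner~\cite{L75}, proved that every countable distributive lattice embeds into every nontrivial interval of polynomial-time degrees of decidable languages. Every countable partial order embeds into such a lattice.
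\end{proof}

\begin{corollary}\label{cor:complete}
Each of EXPTIME, NEXPTIME, coNEXPTIME and EXPSPACE has a complete problem $\rgphom(Q)$, where $Q$ has one vertex and finite label languages over $\{a,b\}$.
\end{corollary}
\begin{proof}
Each class lies between PSPACE and EXPSPACE, has a complete language $A$, and is closed under disjoint unions and positive truth-table reductions. Take $Q=Q_A$.
\end{proof}

\subsection{Walk lengths and n-cores}

The algorithm of~\cite{BFMNPR} rests on a doubly exponential bound for the length of witnesses. That bound is optimal up to a polynomial in the top exponent, even for a fixed template.

\begin{corollary}
There are a one-vertex template $Q$, a constant $\delta>0$, and infinitely many expressions $r$ that are realizable in $Q$ but have no witness shorter than $2^{2^{|r|^\delta}}$.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:lower} to $A=\{0,1\}^*$. We have $B(x)\ge2^{|x|}$, and $|r_x|$ is polynomial in $|x|$.
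\end{proof}

An RGP is an \emph{n-core} if it has no n-homomorphism to any of its proper sub-RGPs. Recognizing n-cores was shown in~\cite{BFMNPR} to be PSPACE-hard and in EXPSPACE.

\begin{corollary}
Recognizing n-cores is EXPSPACE-complete, even for one-vertex RGPs over $\{a,b\}$ in which all loops but one are fixed.
\end{corollary}
\begin{proof}
Let $A$ be EXPSPACE-complete. Starting from $Q_A$, repeatedly delete a loop whose label is realizable using the other remaining loops. The result $Q'$ is an n-core, and realizes the same expressions as $Q_A$. Let $P_x$ be $Q'$ with an extra loop labeled $r_x$. A walk using this loop has an infinite language, so it is not a witness for any label of $Q'$. Hence the extra loop is the only one that can be redundant, and $P_x$ is an n-core if and only if $x\notin A$. Finally, EXPSPACE is closed under complement.
\end{proof}

\subsection{Recognizing the complexity of a template}

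\begin{corollary}
Let $A_0$ and $A_1$ be PSPACE-hard languages in EXPSPACE with different degrees. No algorithm, given a one-vertex template $Q$ such that $\rgphom(Q)$ has the degree of $A_0$ or that of $A_1$, decides which is the case. Likewise, no algorithm separates the PSPACE-complete templates from the EXPSPACE-complete ones.
\end{corollary}
\begin{proof}
Given a Turing machine $\mathcal T$, define $A$ as follows: it agrees with $A_1$ on $x$ if $\mathcal T$ halts on the empty input within $|x|$ steps, and with $A_0$ otherwise. A machine for $A$ and an exponential space bound are computable from $\mathcal T$, and hence so is $Q_A$. If $\mathcal T$ does not halt, then $A=A_0$. If it halts, then $A$ differs from $A_1$ on finitely many words. By Theorem~\ref{thm:main}, a separating algorithm would decide the halting problem. For the last statement, take $A_0=\QBF$ and $A_1$ EXPSPACE-complete.
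\end{proof}

\subsection{One letter is not enough}

\begin{proposition}\label{prop:unary}
If all labels of $Q$ are over $\{a\}$, then $\rgphom(Q)$ is in PSPACE.
\end{proposition}
\begin{proof}
We can enumerate all vertex maps, so it suffices to decide whether some walk between two given vertices has its language included in $L(r)$. Identify $a^n$ with $n$. By Theorem~\ref{thm:chrobak}, there is a polynomial $k$ such that membership in $L(r)$ depends only on the image of $n$ in the monoid obtained from $(\N,+)$ by identifying $k$ with $k+k!$. This monoid has $\kappa=k+k!$ elements.

Write a label language as $K=K_0+y$ with $0\in K_0\subseteq\N$. The images of the $m$-fold sums of $K_0$ grow with $m$ until they stabilize, so they are constant for $m\ge\kappa$. The image of $my$ has period $k!$ for $m\ge k$. Hence the image of the $m$-fold sum of $K$ has period $k!$ for $m\ge\kappa$.

Unary languages commute. We can therefore guess a walk arc by arc, and store only the current vertex and the number of uses of each arc, subtracting $k!$ whenever a counter reaches $\kappa+k!$. It remains to test whether a product of powers of the labels, with exponents in binary, is included in $L(r)$. A counterexample can be guessed letter by letter in polynomial space.
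\end{proof}

\section{Conclusion}\label{sec:conclu}

Replacing the letters on the arcs of a template by finite sets of words has a drastic effect. The P/NP-complete dichotomy gives way to a family of problems that contains every degree from PSPACE to EXPSPACE, already on one vertex. Any classification of $\rgphom(Q)$ into finitely many degrees must therefore restrict the templates or the inputs.

Our construction does not address degrees below PSPACE: the reduction in Theorem~\ref{thm:main}(b) uses its $\QBF$ queries to test junk words and to search for narrow programs. Which degrees between NP and PSPACE occur?

Two further restrictions seem worth studying. First, the number of loops of $Q_A$ depends on $A$. Do two loops suffice, and what can be obtained with one? Second, Proposition~\ref{prop:lower} relies on the ability of a short expression to combine many moduli. If the input labels are deterministic automata, this is no longer possible. Does a finite classification exist in that setting?

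\end{document}
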